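\documentclass[aip,cha,amsmath,amssymb,reprint]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Log}{\mathrm{Log}}

\begin{document}

\title[Partition of Two-Action Games]{Log-Linear Replicator Dynamics and a Short Proof\\ of the Partition of Two-Action Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a bimatrix game, the replicator equation can be driven by \textit{expected payoffs} or by the \textit{logarithmic payoffs} of Ay and Erb (2005). Ruiz-Serra, Ay and Harr\'e (2026) proved that, with two actions per player, the two interior flows are topologically equivalent through a map fixing the four pure profiles if and only if neither player has a weakly dominant strategy. Here we give a short, self-contained proof of their theorem for all real payoffs, ties included. When a player has a weakly dominant strategy, finite segments of logarithmic orbits run from one corner of the state space to another, in a direction that the expected-payoff flow forbids. One estimate produces these segments, whatever the opponent's payoffs. When neither player has such a strategy, a smooth change of each player's coordinate turns one vector field into a positive multiple of the other. One identity then covers centres, saddles and indifferent players. Neither half requires limit sets or a description of the phase portraits.
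\end{abstract}

\maketitle

\section{Introduction}

The replicator equation shifts probability towards strategies of above-average fitness, and its behaviour depends on how fitness is measured. The classical measure is the expected payoff \cite{HofbauerSigmund}. Ay and Erb \cite{AyErb} introduced a measure that is linear in log-probabilities, and Ruiz-Serra, Ay and Harr\'e \cite{RAH} interpret it as Bayesian evidence in a two-player game. Their main theorem divides the $2\times2$ games into those in which the choice of measure changes the topology of the flow, with the pure profiles held fixed, and those in which it does not. The dividing line is weak dominance. This paper gives a simpler proof of that theorem. Section~\ref{sec:models} introduces the two models, Section~\ref{sec:partition} states the theorem and compares the two proofs, and Appendix~\ref{apx:proof} contains the complete argument.

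Formally, Agents A and B hold mixed strategies $x=(x_1,x_2)$ and $y=(y_1,y_2)$, which evolve by
\begin{equation}\label{eq:replicator}
\begin{aligned}
\dot x_j&=x_j\big(f^A_j(y)-x^\top f^A(y)\big),\\
\dot y_j&=y_j\big(f^B_j(x)-y^\top f^B(x)\big),
\end{aligned}
\end{equation}
where $f^A$ and $f^B$ are the fitness vectors. The state space $\mathcal M$ is the open square $0<x_1,y_1<1$. The four vertices of its closure $\bar{\mathcal M}$ are the pure profiles.

\subsection{Earlier Work}\label{sec:earlier}

The expected-payoff dynamics of two populations were studied by Schuster, Sigmund, Hofbauer and Wolff \cite{SSHW}, and their Hamiltonian structure by Hofbauer \cite{Hofbauer}. The comparison with logarithmic payoffs is due to Ruiz-Serra, Ay and Harr\'e, and theirs is the only earlier proof of the partition known to us. It determines enough of the long-run behaviour of both flows to tell them apart or to match them. Our equivalence is the energy-matching map that they construct, with a shorter verification (Remark~\ref{rem:sufficiency}). Our obstruction to equivalence is different from theirs (Remark~\ref{rem:necessity}).

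Both of our tools have classical antecedents. Following the endpoints of orbit segments whose starting points converge is the idea behind Ura's prolongation, developed by Auslander and Seibert \cite{AuslanderSeibert}. A related device in games is the use of pseudo-orbits along edges between pure profiles, as in Biggar and Shames \cite{BiggarShames}. Here the segments are true orbits in the interior. Taking the signed square root of a potential as a coordinate is the one-dimensional Morse lemma \cite{Milnor}. It is known as Conti's transformation for Li\'enard equations, and Waldvogel \cite{Waldvogel} applied it to the Lotka--Volterra system. We prove everything we need, apart from calculus and the basic existence, uniqueness and continuity theorems for differential equations.

\section{Fitness Models}\label{sec:models}

\subsection{Linear and Log-Linear Fitness}

A game is a pair of real matrices, each with its owner's strategies as rows:
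\[
A=\begin{bmatrix}R_A&S_A\\T_A&P_A\end{bmatrix},\qquad
B=\begin{bmatrix}R_B&S_B\\T_B&P_B\end{bmatrix}.
\]
The \emph{linear model} takes $f^A=Ay$ and $f^B=Bx$ in \eqref{eq:replicator}. The \emph{log-linear model} takes $f^A=A\ln y$ and $f^B=B\ln x$, with entrywise logarithms. Only the difference between an agent's two rows affects the dynamics. For $i\in\{A,B\}$ its entries are
\[
\Delta^i_0=T_i-R_i,\qquad \Delta^i_1=P_i-S_i .
\]
A strategy is \emph{weakly dominant} if it pays at least as much as the other against both opposing strategies, and more against at least one. Agent $i$ is \emph{indifferent} if $\Delta^i_0=\Delta^i_1=0$.

\subsection{Log-Odds Velocities}

Put $v=\ln(x_1/x_2)$, $w=\ln(y_1/y_2)$ and $\sigma(u)=1/(1+e^{-u})$, so that $x_1=\sigma(v)$ and $y_1=\sigma(w)$. These coordinates identify $\mathcal M$ with $\mathbb R^2$, its closure with $[-\infty,+\infty]^2$, and the vertices with $(\pm\infty,\pm\infty)$. Since $\dot v=f^A_1-f^A_2$ and $\dot w=f^B_1-f^B_2$, each model has a vector field of the form
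\begin{equation}\label{eq:field}
\mathcal X(v,w)=\big(a^A(w),\,a^B(v)\big),
\end{equation}
where the \emph{velocities} are, respectively,
\begin{equation}\label{eq:velocities}
\begin{aligned}
a^i_\Lin(u)&=-\Delta^i_0\,\sigma(u)-\Delta^i_1\,\sigma(-u),\\
a^i_\Log(u)&=-\Delta^i_0\ln\sigma(u)-\Delta^i_1\ln\sigma(-u).
\end{aligned}
\end{equation}
The functions $\sigma$ and $\ln\sigma$ are smooth, with positive, bounded derivatives. The fields $\mathcal X_\Lin$ and $\mathcal X_\Log$ are therefore globally Lipschitz, and their flows $\phi_\Lin$ and $\phi_\Log$ exist for all time.

\section{Partition of Two-Action Games}\label{sec:partition}

\subsection{Vertex-Preserving Equivalence}

We use the notion of equivalence of Ruiz-Serra, Ay and Harr\'e (their Definition~III.1) and prove their Theorem~III.1.

\begin{definition}[Topological equivalence]\label{def:equivalence}
The two flows are \emph{topologically equivalent} if there is a homeomorphism $h:\mathcal M\to\mathcal M$ with the following properties.
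\begin{enumerate}
\item[(E1)] For every $z$, the map $h$ carries the log-linear orbit of $z$ onto the linear orbit of $h(z)$.
\item[(E2)] There is a continuous function $\tau:\mathcal M\times\mathbb R\to\mathbb R$, strictly increasing in $t$ and with $\tau(z,0)=0$, such that for all $z$ and $t$
\begin{equation}\label{eq:time-change}
h\big(\phi_\Log(z,t)\big)=\phi_\Lin\big(h(z),\tau(z,t)\big).
\end{equation}
\item[(E3)] The map $h$ extends to a continuous map $\bar{\mathcal M}\to\bar{\mathcal M}$ that fixes each vertex.
\end{enumerate}
\end{definition}

\begin{theorem}[Partition of $2\times2$ games]\label{thm:partition}
Let $\mathcal D$ be the set of $2\times2$ games in which at least one agent $i$ satisfies
\[
\mathcal P_i:\quad \Delta^i_0\Delta^i_1>0,\quad\text{or}\quad \Delta^i_0\Delta^i_1=0\ \text{ and }\ \Delta^i_0\ne\Delta^i_1,
\]
and let $\mathcal E$ be its complement. The linear and log-linear flows are topologically non-equivalent, in the sense of Definition~\ref{def:equivalence}, if and only if the game lies in $\mathcal D$. On $\mathcal E$ the equivalence can be chosen to be a smooth diffeomorphism of $\mathcal M$.

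Condition $\mathcal P_i$ holds exactly when agent $i$ has a weakly dominant strategy, and its first alternative is strict dominance. In each of the two models, $\mathcal D$ is also the set of games without an interior rest point.
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{apx:proof} gives the details. For \emph{necessity}, relabel so that $v$ decreases in the linear flow, whilst $\dot v$ is bounded below by a positive constant on $\{w\ge0\}$ in the log-linear flow. On a strip $|v|\le L$ the speed $|\dot w|$ is bounded, so a log-linear orbit that starts high enough crosses the strip and stays high. For large $L$ it runs from near the upper left vertex to near the upper right one, and no linear orbit can do that. For \emph{sufficiency}, we find for each agent an increasing diffeomorphism $\beta$ of the line with $(a_\Lin\circ\beta)\,\beta'=a_\Log$. By the chain rule, the product of the two diffeomorphisms carries $\mathcal X_\Log$ to a positive multiple of $\mathcal X_\Lin$.
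\end{proof}

\subsection{Comparison with the Original Proof}

\begin{remark}[Finite segments replace limit sets]\label{rem:necessity}
The original necessity proof \cite{RAH} shows that an equivalence transports boundary limit points, analyses orbits that stall, and confines the limit sets of both flows to certain faces of the square. It then derives a contradiction, by one of two mechanisms, in each of six cases of the payoffs. The cases arise because the eventual fate of an orbit depends on the opponent. The crossing of a strip does not: the opponent enters our argument only through the maximum of a continuous function on a compact interval. Strict and weak dominance are treated together, and the divergence of the logarithm is not used.
\end{remark}

\begin{remark}[One identity replaces the phase portraits]\label{rem:sufficiency}
The original sufficiency proof \cite{RAH} treats indifferent agents by a separate skew product. For the other games it identifies a global centre or saddle and matches energy levels on four quadrants. It then glues the four maps and extends the ratio of speeds across the nullclines, using the fact that both speeds vanish like the square root of the energy. In those games our $h$ is the resulting map, and our factor $J$ is that ratio. We take the square root at the outset, which makes $h$ smooth on the whole plane. The identity \eqref{eq:identity} then does the remaining work, and it applies to indifferent agents as well.
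\end{remark}

\section{Conclusion}

The partition of $2\times2$ games follows from two properties of the form \eqref{eq:field}. Each agent's speed is bounded whilst the other's coordinate stays bounded, and this gives the edge crossing that separates the flows on $\mathcal D$. A change of each coordinate that preserves the one-form $a(u)\,du$ multiplies both components of the field by the same positive factor, and this matches the flows on $\mathcal E$. The second property relies on each agent having a single coordinate, and we make no claim about games with more actions.

\appendix

\section{Proof of Theorem~\ref{thm:partition}}\label{apx:proof}

We begin with a lemma in one variable, which is used in Part~II.

\begin{lemma}[Matching the velocities]\label{lem:matching}
If agent $i$ fails $\mathcal P_i$, there is a smooth bijection $\beta_i:\mathbb R\to\mathbb R$ with $\beta_i'>0$ and
\begin{equation}\label{eq:matching}
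a^i_\Lin\big(\beta_i(u)\big)\,\beta_i'(u)=a^i_\Log(u)\qquad(u\in\mathbb R).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$. For an indifferent agent both velocities vanish, and we take $\beta(u)=u$. Otherwise $\Delta_0\Delta_1<0$. Negating $(\Delta_0,\Delta_1)$ negates both sides of \eqref{eq:matching}, so we may assume $\Delta_0<0<\Delta_1$.

Let $a$ be either velocity. By \eqref{eq:velocities}, $a'>0$ everywhere, and $a$ is negative near $-\infty$ and positive near $+\infty$. It therefore has a single zero $c$. Taylor's formula gives $\int_c^u a=(u-c)^2k(u)$, where
\[
k(u)=\int_0^1(1-s)\,a'\big(c+s(u-c)\big)\,ds
\]
is smooth and positive. Hence $r(u)=(u-c)\sqrt{k(u)}$ is smooth, and
\[
r(u)^2=\int_c^u a,\qquad 2rr'=a .
\]
For $u\ne c$, both $r(u)$ and $a(u)$ have the sign of $u-c$, so $r'(u)>0$. Also $r'(c)=\sqrt{k(c)}>0$. Since $|a|$ increases away from $c$, we have $r(u)^2\to\infty$ as $u\to\pm\infty$. Thus $r$ is an increasing diffeomorphism of $\mathbb R$ onto itself.

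Apply this to both models and put $\beta=r_\Lin^{-1}\circ r_\Log$. Differentiating $r_\Lin(\beta(u))^2=r_\Log(u)^2$ gives \eqref{eq:matching}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
\textbf{Part I: Necessity.} Let the game lie in $\mathcal D$. Relabelling agents or strategies acts on both flows by the same symmetry of the square, so it does not affect equivalence. We may therefore assume that $\mathcal P_A$ holds. Exchanging A's strategies negates $\Delta^A_0$ and $\Delta^A_1$, and exchanging B's strategies swaps them, so we may further assume $\Delta^A_0\ge0$ and $\Delta^A_1>0$. Then \eqref{eq:velocities} gives $a^A_\Lin<0<a^A_\Log$ everywhere, and
\[
a^A_\Log(w)\ge\delta:=\Delta^A_1\ln2\qquad\text{for }w\ge0 .
\]

\emph{Crossing the strip.} Given $L>0$, put
\[
K=\max_{|v|\le L}|a^B_\Log(v)|,\qquad \theta=2L/\delta,
\]
and follow the log-linear orbit from $z_L=(-L,\,L+K\theta)$. Along it $v$ increases. For as long as $0\le t\le\theta$ and $v\le L$, we have $|\dot w|\le K$, hence $w\ge L$, and hence $\dot v\ge\delta$. Since $\delta\theta=2L$, the orbit reaches the line $v=L$ by time $\theta$, at a point $z_L'$ with $w\ge L$. As $L\to\infty$,
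\[
z_L\to(-\infty,+\infty),\qquad z_L'\to(+\infty,+\infty).
\]

\emph{Contradiction.} Suppose $h$ is an equivalence. By (E2), $h(z_L')$ lies on the forward linear orbit of $h(z_L)$. The coordinate $v$ decreases along that orbit, so
\[
v\big(h(z_L')\big)\le v\big(h(z_L)\big).
\]
By (E3), the left side tends to $+\infty$ and the right side to $-\infty$, which is impossible.

\medskip
\textbf{Part II: Sufficiency.} Let the game lie in $\mathcal E$. With $\beta_A$ and $\beta_B$ from Lemma~\ref{lem:matching}, define
\[
h(v,w)=\big(\beta_B(v),\beta_A(w)\big),\qquad J(v,w)=\beta_B'(v)\,\beta_A'(w).
\]
Then $h$ is a smooth diffeomorphism of $\mathcal M$ and $J>0$. Each $\beta_i$ extends continuously to $[-\infty,+\infty]$ and fixes its endpoints, which gives (E3). By \eqref{eq:field} and \eqref{eq:matching},
\begin{equation}\label{eq:identity}
\begin{aligned}
Dh\,\mathcal X_\Log&=\big(\beta_B'(v)\,a^A_\Log(w),\ \beta_A'(w)\,a^B_\Log(v)\big)\\
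&=J\cdot(\mathcal X_\Lin\circ h).
\end{aligned}
\end{equation}
Set $\tau(z,t)=\int_0^tJ(\phi_\Log(z,s))\,ds$. This function is continuous, strictly increasing in $t$, and zero at $t=0$. By \eqref{eq:identity} and the chain rule, both sides of \eqref{eq:time-change} solve
\[
\dot\gamma=J\big(\phi_\Log(z,t)\big)\,\mathcal X_\Lin(\gamma),\qquad\gamma(0)=h(z).
\]
They agree by uniqueness, which gives (E2). In particular, $h$ maps each log-linear orbit into a linear orbit. The inverse $h^{-1}$ satisfies \eqref{eq:identity} with the models exchanged and with the positive factor $1/(J\circ h^{-1})$. By the same argument it maps each linear orbit into a log-linear orbit, and (E1) follows.

\medskip
\textbf{Part III: Dominance and rest points.} The second row of agent $i$'s matrix minus the first is $(\Delta^i_0,\Delta^i_1)$. Condition $\mathcal P_i$ says that this vector is non-zero and that its entries are both non-negative or both non-positive. This is weak dominance, and it is strict exactly when $\Delta^i_0\Delta^i_1>0$.

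If $\mathcal P_i$ holds, the two terms of each velocity in \eqref{eq:velocities} never have opposite signs and one of them never vanishes, so the velocity has no zero. If $\mathcal P_i$ fails, each velocity has a zero, as seen in the proof of Lemma~\ref{lem:matching}. By \eqref{eq:field}, an interior rest point exists exactly when both $a^A$ and $a^B$ have a zero. In each model this happens exactly on $\mathcal E$.
\end{proof}

\end{document}
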